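\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\mathrm{P}}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Sums and maxima of linear processes]{A short proof of joint functional convergence for sums and maxima of heavy-tailed linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a causal linear process whose i.i.d.\ innovations are regularly varying with index $\alpha\in(0,2)$, and symmetric if $\alpha=1$. Suppose that its coefficients are absolutely summable and that their partial sums lie between zero and their nonzero total. We give a short proof of Krizmani\'c's theorem on the joint convergence of its partial sum and partial maxima processes, in the $M_2$ topology on the first coordinate and the $M_1$ topology on the second. The proof applies one deterministic lemma, which only has to be checked on step functions, to the limit theorem for i.i.d.\ sums. For $\alpha>1$ nothing more is assumed. For $\alpha\le1$ we require the innovations before time one to have a negligible effect. This holds under the usual summability condition on the coefficients and is necessary for the conclusion. It can fail for every $\alpha\le1$, so the original statement needs this correction.
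\end{abstract}

\maketitle

\section{Introduction}

For an i.i.d.\ sequence that is regularly varying with index $\alpha\in(0,2)$, the normalized partial sums and partial maxima converge together to a stable L\'evy process and an extremal process (Chow and Teugels~\cite{ChTe}, Resnick~\cite{Re86}). The second limit records the highest jump made so far by the first. Krizmani\'c~\cite{Kr17} extended this joint convergence to linear processes, using the Skorohod weak $M_2$ topology. In this paper we derive that extension directly from the limit theorem for i.i.d.\ sums.

The setting is as follows. Let $(Z_i)_{i\in\mathbb Z}$ be i.i.d.\ with
\begin{equation}\label{e:rv}
\PP(|Z_1|>x)=x^{-\alpha}L(x),\qquad
\lim_{x\to\infty}\frac{\PP(Z_1>x)}{\PP(|Z_1|>x)}=p=1-r,
\end{equation}
where $\alpha\in(0,2)$ and $L$ is slowly varying. If $\alpha=1$, let $Z_1$ be symmetric. Choose $a_n>0$ with $n\PP(|Z_1|>a_n)\to1$. Put $m=\E Z_1$ if $\alpha>1$ and $m=0$ otherwise, and write $\xi_i=Z_i-m$. The only functional limit theorem that we use is Skorohod's: in $D([0,1],\mathbb R)$ with the $J_1$ topology,
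\begin{equation}\label{e:iid}
S_n(\,\cdot\,):=\frac1{a_n}\sum_{i=1}^{\floor{n\,\cdot}}\xi_i\dto V(\,\cdot\,).
\end{equation}
Here $V$ is the $\alpha$--stable L\'evy process with characteristic triple $(0,\mu,b)$ relative to the truncation $x1_{[-1,1]}(x)$, where
\[
\mu(dx)=\big(p1_{(0,\infty)}(x)+r1_{(-\infty,0)}(x)\big)\alpha|x|^{-\alpha-1}dx,
\qquad
b=\begin{cases}0,&\alpha=1,\\ (p-r)\frac{\alpha}{1-\alpha},&\alpha\ne1.\end{cases}
\]
This is Corollary 7.1 in Resnick~\cite{Re07}, with the centering evaluated by Karamata's theorem.

Let $\varphi=(\varphi_j)_{j\ge0}$ be real numbers such that
\begin{equation}\label{e:AT}
\|\varphi\|_1:=\sum_{j=0}^\infty|\varphi_j|<\infty,\qquad
\beta:=\sum_{j=0}^\infty\varphi_j\ne0,\qquad
0\le\frac1\beta\sum_{j=0}^s\varphi_j\le1\quad(s\ge0),
\end{equation}
and such that the series
\begin{equation}\label{e:X}
X_i=\sum_{j=0}^\infty\varphi_jZ_{i-j},\qquad i\in\mathbb Z,
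\end{equation}
converges a.s. Set $\varphi_+=\max_j(\varphi_j\vee0)$, $\varphi_-=\max_j(-\varphi_j\vee0)$ and
\[
V_n(t)=\frac1{a_n}\sum_{i=1}^{\floor{nt}}(X_i-\beta m),\qquad
W_n(t)=\frac1{a_n}\bigvee_{i=1}^{\floor{nt}}X_i,\qquad t\in[0,1],
\]
an empty maximum being $0$. The main theorem of~\cite{Kr17} asserts that if $\varphi_+p+\varphi_-r>0$, then
\begin{equation}\label{e:main}
(V_n,W_n)\dto(\beta V,W)
\end{equation}
in the weak $M_2$ topology, where $W$ is an extremal process.

For the sums alone, Avram and Taqqu~\cite{AvTa} showed that $J_1$ convergence fails in general, and conjectured $M_2$ convergence under the last condition in \eqref{e:AT}. The conjecture was settled by Basrak and Krizmani\'c~\cite{BaKr}, who work with the usual summability condition
\begin{equation}\label{e:delta}
\sum_{j=0}^\infty|\varphi_j|^\delta<\infty\quad\text{for some }\delta\in(0,\alpha),\ \delta\le1.
\end{equation}
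The maxima alone were treated by Davis and Resnick~\cite{DaRe}. The proof of \eqref{e:main} in~\cite{Kr17} combines a point process argument for the innovations, the estimates of~\cite{BaKr}, a case analysis of the positions of large innovations, and a passage from finite to infinite order. The later weak $M_1$ result~\cite{Kr18} for coefficients of one sign relies on that theorem. More general dependent sequences are treated by point process methods in Krizmani\'c~\cite{Kr22} and in Basrak, Planini\'c and Soulier~\cite{BPS}.

We write $V_n$ as a linear filter applied to the path $S_n$, plus a remainder $R_n$ that depends only on $Z_0,Z_{-1},\dots$, and we read $W_n$ off as the highest jump of $V_n$. The filter and the highest jump are Lipschitz for the uniform norm, with constants independent of $n$. It is therefore enough to see what a finite filter does to a step function, and this can be written down exactly. One lemma thus handles sums and maxima, finite and infinite order, and all $\alpha$. The only probabilistic estimate left is a bound on $R_n$. No result of~\cite{Kr17} or~\cite{BaKr} is used.

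For $\alpha>1$ we obtain the theorem exactly as stated in~\cite{Kr17}. For $\alpha\le1$ that statement is too general: its proof quotes an estimate from~\cite{BaKr}, where \eqref{e:delta} is assumed, and without any such assumption there are counterexamples. In this range we prove \eqref{e:main} whenever $R_n\to0$ uniformly in probability. We verify this condition under \eqref{e:delta}, and also when $L$ is bounded away from $0$ and $\infty$ near infinity, as it is for stable innovations. We show too that the condition is necessary, so no true instance of the original statement is lost.

The closest earlier argument is that of Tyran-Kami\'nska~\cite{TK}. She treats the partial sums as a combination of shifted copies of $S_n$, and gets $M_1$ convergence for nonnegative coefficients from a continuity property of addition. That property is not available when the signs are mixed. The picture of one large innovation splitting into a group of jumps is classical and appears as a heuristic in~\cite{Kr17}. Our way of shortening the filter is taken from~\cite{BaKr}. Separating off the innovations before time one, and condition \eqref{e:pi} below, follow the study of finite-dimensional convergence by Balan, Jakubowski and Louhichi~\cite[Section 2]{BJL}. The random rounding in Lemma~\ref{l:past} is in the spirit of Maurey's method~\cite{Pi}, and the resulting inequality is a relative of that of Newman and Wright~\cite{NW}.

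Section~\ref{S:top} describes the topologies and proves the deterministic lemma. Section~\ref{S:flt} proves the limit theorem. It ends with the proof of necessity and the counterexamples, neither of which is needed for the theorem.

\section{Skorohod topologies and linear filters}\label{S:top}

Let $D=D([0,1],\mathbb R)$, with uniform norm $\|\cdot\|$. The completed graph of $x\in D$ consists of the points $(t,z)$ with $z$ between $x(t-)$ and $x(t)$, where $x(0-)=x(0)$. The $M_2$ topology is given by the Hausdorff distance $d_{M_2}$ between completed graphs, taken with the maximum norm on $\mathbb R^2$. The weak $M_2$ topology on $D([0,1],\mathbb R^2)=D\times D$ is the product of two such topologies (Whitt~\cite[Sections 12.10--12.11]{Wh}).

About the usual $M_1$ metric we need two facts~\cite[Section 12.3 and Corollary 12.5.1]{Wh}. First,
\[
d_{M_2}(x,y)\le d_{M_1}(x,y)\le\|x-y\|.
\]
Second, nondecreasing functions converge in $M_1$ to an element of $D$ if they converge to it pointwise on a dense set containing $0$ and $1$. We equip $D\times D$ with the metric
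\[
\rho\big((x_1,x_2),(y_1,y_2)\big)=d_{M_2}(x_1,y_1)\vee d_{M_1}(x_2,y_2).
\]
Convergence in $\rho$ implies weak $M_2$ convergence. Finally, $x_n\to x$ in $J_1$ means that there are increasing homeomorphisms $\lambda_n$ of $[0,1]$ with
\begin{equation}\label{e:J1}
\|\lambda_n-\mathrm{id}\|\to0,\qquad\|x_n-x\circ\lambda_n\|\to0.
\end{equation}
The $M_1$ and $M_2$ topologies are weaker than $J_1$. Hence they are separable, and c\`adl\`ag processes are Borel random elements for both.

Let $D_0=\{x\in D:x(0)=0\}$, and extend its elements by $0$ to negative times. Write $\Delta x(t)=x(t)-x(t-)$. For $\varphi\in\ell^1$, the \emph{filter} and the \emph{highest jump}
\[
T_n^\varphi x(t)=\sum_{j\ge0}\varphi_j\,x(t-j/n),\qquad
Hx(t)=\sup_{0\le s\le t}\Delta x(s)
\]
map $D_0$ into itself. The function $Hx$ is nonnegative and nondecreasing, and
\begin{equation}\label{e:H}
\|Hx-Hy\|\le2\|x-y\|.
\end{equation}
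Define
\[
F_n(\varphi,x)=\big(T_n^\varphi x,\ HT_n^\varphi x\big),\qquad
F(\varphi,x)=\Big(\sum_{j\ge0}\varphi_jx,\ \bigvee_{j\ge0}H(\varphi_jx)\Big).
\]
If $G$ is any of the maps $F,F_1,F_2,\dots$, then the triangle inequality and \eqref{e:H} give
\begin{equation}\label{e:lip}
\rho\big(G(\varphi,x),G(\psi,y)\big)\le2\big(\|\varphi\|_1\|x-y\|+\|\varphi-\psi\|_1\|y\|\big),
\end{equation}
since the right side bounds the uniform distance in each coordinate.

\begin{lem}\label{l:filter}
Let $\varphi$ satisfy \eqref{e:AT}. If $x_n,x\in D_0$, $x_n\to x$ in $J_1$, and $x$ is continuous at $1$, then
\[
\rho\big(F_n(\varphi,x_n),F(\varphi,x)\big)\to0.
\]
\end{lem}

\begin{proof}
Take $\lambda_n$ as in \eqref{e:J1}. Consider a step function and a finite filter,
\[
y=\sum_{l=1}^Nh_l1_{[t_l,1]}\quad(0<t_1<\dots<t_N<1),\qquad
\psi=\Big(\varphi_0,\dots,\varphi_{q-1},\sum_{j\ge q}\varphi_j,0,0,\dots\Big).
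\]
The sequence $\psi$ satisfies \eqref{e:AT} with the same $\beta$. We claim that
\begin{equation}\label{e:step}
\rho\big(F_n(\psi,y\circ\lambda_n),F(\psi,y)\big)\to0.
\end{equation}
The function $u_n=T_n^\psi(y\circ\lambda_n)$ is
\[
u_n(t)=\sum_{l=1}^N\sum_{j=0}^q\psi_jh_l\,1\{\lambda_n^{-1}(t_l)+j/n\le t\}.
\]
Thus the jump $h_l$ is replaced by the group of jumps $\psi_0h_l,\dots,\psi_qh_l$. Let $\epsilon>0$ be so small that the intervals $I_l=[t_l-\epsilon,t_l+\epsilon]$ are disjoint and lie in $(0,1)$. For large $n$, the $l$th group falls in the interior of $I_l$, for every $l$. At a time $t$ outside these interiors each group is either finished or not yet begun, and so
\begin{equation}\label{e:equal}
F_n(\psi,y\circ\lambda_n)(t)=F(\psi,y)(t).
\end{equation}
As $\epsilon$ is arbitrary, the second coordinates converge at every $t\notin\{t_1,\dots,t_N\}$. Being nondecreasing, they converge in $M_1$.

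On $I_l$ the function $u_n$ starts at $\beta y(t_l-)$, passes through the values
\[
\beta y(t_l-)+(\psi_0+\dots+\psi_s)h_l,\qquad s=0,\dots,q,
\]
and ends at $\beta y(t_l)$. By \eqref{e:AT}, all these values lie in the segment between $\beta y(t_l-)$ and $\beta y(t_l)$. Therefore the parts of the completed graphs of $u_n$ and $\beta y$ above $I_l$ have the same projection on the vertical axis, namely this segment. Together with \eqref{e:equal}, this gives $d_{M_2}(u_n,\beta y)\le2\epsilon$, and \eqref{e:step} follows.

Now $\|x_n-y\circ\lambda_n\|\le\|x-y\|+o(1)$. Using \eqref{e:step}, and \eqref{e:lip} for $F_n$ and for $F$, we get
\[
\limsup_{n\to\infty}\rho\big(F_n(\varphi,x_n),F(\varphi,x)\big)
\le4\big(\|\varphi\|_1\|x-y\|+\|\varphi-\psi\|_1\|y\|\big).
\]
The second term tends to $0$ as $q\to\infty$. The first can be made arbitrarily small, because an element of $D_0$ that is continuous at $1$ is a uniform limit of step functions of the above form~\cite[Section 12, Lemma 1]{Bi}.
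\end{proof}

\section{Functional limit theorem}\label{S:flt}

We have $X_i-\beta m=\sum_j\varphi_j\xi_{i-j}$. Separating the terms with $j<i$ from those with $j\ge i$, and summing over $i\le nt$, gives
\begin{equation}\label{e:split}
V_n=T_n^\varphi S_n+R_n,\qquad
R_n(t)=\frac1{a_n}\sum_{l=0}^\infty\xi_{-l}\sum_{i=1}^{\floor{nt}}\varphi_{l+i}.
\end{equation}
The series converges a.s.\ because \eqref{e:X} does. To measure its size, put
\[
A_{n,l}=\sum_{i=1}^n|\varphi_{l+i}|,\qquad
\pi_n=\sum_{l=0}^\infty\PP\big(A_{n,l}|Z_1|>a_n\big).
\]

\begin{thm}\label{t:main}
Let $(Z_i)$ be i.i.d.\ and satisfy \eqref{e:rv} with $\alpha\in(0,2)$, with $Z_1$ symmetric if $\alpha=1$. Suppose that \eqref{e:AT} holds, that the series \eqref{e:X} converges a.s., and that $\varphi_+p+\varphi_-r>0$. Let $V$ be the L\'evy process in \eqref{e:iid}. Then
\[
W=\varphi_+HV\vee\varphi_-H(-V)
\]
is an extremal process with exponent measure
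\[
\nu(dx)=(\varphi_+^\alpha p+\varphi_-^\alpha r)\,\alpha x^{-\alpha-1}1_{(0,\infty)}(x)\,dx,
\]
and the following hold.
\begin{itemize}
\item[(i)] If $\alpha\in(1,2)$, then $(V_n,W_n)\dto(\beta V,W)$ with respect to $\rho$, and hence in the weak $M_2$ topology.
\item[(ii)] If $\alpha\in(0,1]$, the same convergence holds provided that
\begin{equation}\label{e:R}
\|R_n\|\pto0.
\end{equation}
Condition \eqref{e:R} is satisfied whenever
\begin{equation}\label{e:pi}
\pi_n\to0,
\end{equation}
and in particular under \eqref{e:delta}, or when
\begin{equation}\label{e:L}
0<\liminf_{x\to\infty}L(x)\le\limsup_{x\to\infty}L(x)<\infty.
\end{equation}
\end{itemize}
\end{thm}

The remainder is handled by the next lemma, which has the same standing assumptions.

\begin{lem}\label{l:past}
For every $\alpha\in(0,2)$, condition \eqref{e:pi} implies \eqref{e:R}. Condition \eqref{e:pi} holds if $\alpha>1$, or under \eqref{e:delta}, or under \eqref{e:L}.
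\end{lem}

\begin{proof}[Proof of Lemma~\ref{l:past}]
We have $\PP(|\xi_1|>u)\sim\PP(|Z_1|>u)$. By Karamata's theorem~\cite[Sections 1.5--1.6]{BGT}, there is a constant $C$ such that for all large $u$
\begin{equation}\label{e:kar}
\PP(|\xi_1|>u)+\frac{|\E\,\xi_11_{\{|\xi_1|\le u\}}|}{u}+\frac{\E\,\xi_1^21_{\{|\xi_1|\le u\}}}{u^2}\le C\,\PP(|Z_1|>u).
\end{equation}
For the middle term one uses symmetry if $\alpha=1$, and $\E\xi_1=0$ if $\alpha>1$.

Fix $n$, omit the indices $l$ with $A_{n,l}=0$, and write
\[
R_n(k/n)=\sum_lU_lf_l(k),\qquad
U_l=\frac{A_{n,l}\,\xi_{-l}}{a_n},\qquad
f_l(k)=\sum_{i=1}^k\frac{\varphi_{l+i}}{A_{n,l}}\in[-1,1].
\]
Let $U_l'=U_l1_{\{|U_l|\le1\}}$ and $\eta_l=U_l'-\E U_l'$. For large $n$, \eqref{e:kar} applies to all the levels $u=a_n/A_{n,l}\ge a_n/\|\varphi\|_1$, and yields
\begin{equation}\label{e:three}
\sum_l\big(\PP(U_l\ne U_l')+|\E U_l'|+\E\eta_l^2\big)\le C\pi_n.
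\end{equation}

We replace each $f_l$ by a single step at a random time. Take $\tau_0,\tau_1,\dots$, independent of each other and of $Z=(Z_i)$, with $\PP(\tau_l=i)=|\varphi_{l+i}|/A_{n,l}$ for $1\le i\le n$. For fixed $N$ put
\[
Q_k=\sum_{l\le N}\eta_l\operatorname{sgn}(\varphi_{l+\tau_l})1_{\{\tau_l\le k\}}.
\]
Then $\E(Q_k\mid Z)=\sum_{l\le N}\eta_lf_l(k)$. Given $(\tau_l)$, the sequence $(Q_k)$ has independent centered increments. Jensen's inequality and Doob's $L^2$ inequality therefore give
\[
\E\max_{k\le n}\Big|\sum_{l\le N}\eta_lf_l(k)\Big|^2\le\E\max_{k\le n}Q_k^2\le4\sum_{l\le N}\E\eta_l^2.
\]
By \eqref{e:three} and Chebyshev's inequality, once $C\pi_n\le\epsilon$ we have
\[
\PP\Big(\max_{k\le n}\Big|\sum_{l\le N}U_lf_l(k)\Big|>2\epsilon\Big)\le C\pi_n\big(1+4\epsilon^{-2}\big).
\]
Letting $N\to\infty$ gives the same bound for $\PP(\|R_n\|>2\epsilon)$. This proves the first assertion.

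In each case of the second assertion there are $\delta\in(0,1]$ and $K$ such that, for large $n$,
\[
\sum_j|\varphi_j|^\delta<\infty
\qquad\text{and}\qquad
n\PP(c|Z_1|>a_n)\le Kc^\delta\quad(0\le c\le\|\varphi\|_1).
\]
Under \eqref{e:delta} the second inequality is Potter's bound~\cite[Theorem 1.5.6]{BGT}. If $\alpha>1$, then \eqref{e:delta} holds with $\delta=1$. If $\alpha\le1$ and \eqref{e:L} holds, take $\delta=\alpha$. The second inequality is then immediate. The first holds because the a.s.\ convergence of \eqref{e:X} forces $\sum_j\PP(|\varphi_jZ_1|>1)<\infty$, by the Borel--Cantelli lemma. In all cases, dominated convergence gives
\[
\pi_n\le\frac Kn\sum_{l\ge0}\sum_{i=1}^n|\varphi_{l+i}|^\delta
=K\sum_{j\ge1}\frac{j\wedge n}{n}\,|\varphi_j|^\delta\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The jumps $(t,\Delta V(t))$ form a Poisson process with intensity $\mathit{Leb}\times\mu$. We have $W(t)=\sup_{s\le t}g(\Delta V(s))$, where $g(z)=(\varphi_+z)\vee(-\varphi_-z)$. Since $\mu(g>x)=\nu(x,\infty)$ for $x>0$, $W$ is the running maximum of a Poisson process with intensity $\mathit{Leb}\times\nu$. It is thus an extremal process with exponent measure $\nu$, coupled to $V$ as in~\cite{Kr17}.

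Almost surely $V\in D_0$ and $V$ is continuous at $1$. So \eqref{e:iid}, Skorohod's representation theorem and Lemma~\ref{l:filter} give
\begin{equation}\label{e:present}
F_n(\varphi,S_n)\dto F(\varphi,V)=(\beta V,W)
\end{equation}
with respect to $\rho$. Next,
\[
HV_n(t)=0\vee\bigvee_{i=1}^{\floor{nt}}\frac{X_i-\beta m}{a_n}
\qquad\text{and}\qquad W_n(t)\ge-\frac{|X_1|}{a_n},
\]
so that $\|W_n-HV_n\|\le(|X_1|+|\beta m|)/a_n$. Hence, by \eqref{e:split} and \eqref{e:H},
\[
\rho\big((V_n,W_n),F_n(\varphi,S_n)\big)\le2\|R_n\|+\frac{|X_1|+|\beta m|}{a_n}.
\]
Under \eqref{e:R} the right side tends to $0$ in probability, and the convergence follows from \eqref{e:present} and Slutsky's theorem. Lemma~\ref{l:past} supplies \eqref{e:R} in case (i) and in the cases listed in (ii).
\end{proof}

\begin{rem}\label{r:nec}
\emph{Under the standing assumptions of Theorem~\ref{t:main}, condition \eqref{e:R} is necessary even for $V_n\dto\beta V$ in the $M_2$ topology.}

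To prove this, we use a direct consequence of the definition of $d_{M_2}$. The values at $s$ and $t$, and the supremum and infimum over $[s,t]$, are $M_2$--continuous at every path that is continuous at $s$ and $t$.

Suppose that $V_n\dto\beta V$. By \eqref{e:present}, whose proof did not use \eqref{e:R}, the process $Y_n=T_n^\varphi S_n$ has the same limit. It is independent of $R_n$, so
\[
\E e^{izV_n(t)}=\E e^{izY_n(t)}\,\E e^{izR_n(t)}.
\]
The characteristic function of $\beta V(t)$ has no zeros. Therefore $R_n(t)\pto0$ for each $t$.

Cut $[0,1]$ into $k$ closed intervals of length $1/k$. For $x\in D$, let $\omega_k(x)$ be the supremum of the distance from $x(t)$ to the segment between $x(s)$ and $x(s')$, over all these intervals $[s,s']$ and all $t\in[s,s']$. Uniform approximation by step functions shows that $\omega_k(x)\to0$ as $k\to\infty$. Let $I$ be the first of the intervals on which $|R_n|$ attains its maximum, and write $\osc_Ix=\sup_Ix-\inf_Ix$. From $R_n=V_n-Y_n$ we get
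\[
\|R_n\|\le\omega_k(V_n)+\max_{0\le i\le k}|R_n(i/k)|+\osc_IY_n.
\]
Since $I$ is independent of $Y_n$, the probability $\PP(\osc_IY_n>\epsilon)$ is at most the largest of the corresponding probabilities for the $k$ fixed intervals. By the continuous mapping theorem and the stationarity of the increments of $V$,
\[
\limsup_{n\to\infty}\PP(\|R_n\|>3\epsilon)
\le\PP\big(\omega_k(\beta V)\ge\epsilon\big)+\PP\big(\osc_{[0,1/k]}(\beta V)\ge\epsilon\big).
\]
Both terms tend to $0$ as $k\to\infty$, which proves \eqref{e:R}.
\end{rem}

\begin{rem}\label{r:ex}
\emph{For every $\alpha\in(0,1]$ there is a linear process that satisfies the standing assumptions of Theorem~\ref{t:main} but not \eqref{e:main}.}

Let $Z_1$ be symmetric, with $\PP(|Z_1|>x)=x^{-\alpha}L(x)$ and, for large $x$,
\[
L(x)=\exp(-u\sin^2u),\qquad u=\log\log x.
\]
Since $xL'(x)/L(x)\to0$, the function $L$ is slowly varying and $x^{-\alpha}L(x)$ is eventually decreasing. Moreover, $L\le1$ near infinity, $L(x)=1$ for arbitrarily large $x$, and $\liminf L=0$. Take $a_n$ with $n\PP(|Z_1|>a_n)=1$ for large $n$. As $a_{n+1}/a_n\to1$, we can choose large integers $n_1<n_2<\cdots$, and then numbers $c_k>0$, such that
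\[
L(a_{n_k})\le2^{-k},\qquad c_k^\alpha\le2^{-k},\qquad L(a_{n_k}/c_k)=1.
\]
Let $N_k=\lceil2^{-k}c_k^{-\alpha}\rceil$. For $k=1,2,\dots$ in turn, pick $N_k$ positive multiples $j$ of $n_k$ that have not been used before, and set $\varphi_j=c_k$. Set all other coefficients to zero. Then $\varphi_j\ge0$ and $\sum_j\varphi_j\le\sum_j\varphi_j^\alpha\le2$. Thus \eqref{e:AT} holds and $\varphi_+p>0$. The series \eqref{e:X} converges a.s.\ by \eqref{e:kar} and the three series theorem.

Let $n=n_k$. Each index $j$ picked at stage $k$ gives $A_{n,l}\ge c_k$ for $j-n\le l<j$, and these ranges of $l$ are disjoint. Hence
\[
\pi_n\ge N_k\,n\,\PP(|Z_1|>a_n/c_k)=\frac{N_kc_k^\alpha}{L(a_n)}\ge1.
\]
The series $R_n(1)=\sum_lA_{n,l}Z_{-l}/a_n$ has independent symmetric terms. L\'evy's inequality for the largest term~\cite[Proposition 2.3]{LT} gives
\[
2\,\PP(|R_n(1)|>1)\ge\PP\Big(\sup_lA_{n,l}|Z_{-l}|>a_n\Big)\ge1-e^{-\pi_n}\ge1-e^{-1}.
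\]
So \eqref{e:R} fails, and by Remark~\ref{r:nec} so does \eqref{e:main}.
\end{rem}

\end{document}
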